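\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}
\def\cV{\mathcal{V}}

\begin{document}

\title{Uniform efficiency of tests for deconvolution problems.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how efficient a single test about a noisy signal can be, relative to
the Neyman--Pearson test, against all alternatives at once. The null density
has bounded support and the alternatives are unrestricted. For Gaussian noise
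we find the best possible efficiency, with exact constants. There are three
regimes, governed by $k_n=\log n/\log\log n$. At a fixed level the efficiency
is of order $k_n^{-1/2}$. At polynomially small levels it is the ratio of the
quantiles of $\chi^2_2$ and $\chi^2_4$ at the required power. It equals one if
and only if the level $\alpha_n$ satisfies $\log(1/\alpha_n)/k_n^2\to\infty$.
For Laplace and logistic noise the same ratio of quantiles is an upper bound
at all vanishing levels, and it is attained at sufficiently small levels.
\end{abstract}

\section{Introduction}\label{S1}

A goodness-of-fit test has to be chosen before the alternative is known, and a
basic question of statistics is how many observations this costs. The question
is usually treated in one of two ways. The minimax approach fixes a smoothness
class and finds the smallest detectable distance from the null hypothesis (see
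\cite{IS}). Its conclusions are uniform, but they are determined by the
hardest alternatives in the class.

The other approach compares a test with the Neyman--Pearson test, alternative
by alternative. \cite{Tus} constructed tests that are Bahadur optimal against
each fixed alternative. \cite{IL} proved that data-driven Neyman tests have
efficiency one, in the intermediate sense of \cite{K83}, along a large set of
converging alternatives; for later work see \cite{ILC} and \cite{Ing}. Here
the benchmark is the strongest possible, but the conclusions are not uniform.
Uniform comparisons are classical for multinomial and exponential families
(\cite{OZ}, \cite{K78}). For directly observed continuous data with
unrestricted alternatives, no test has any uniform guarantee.

In deconvolution the signal is observed with additive noise. Tests based on
$L_2$ distances, and their minimax rates over smoothness classes, were studied
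by \cite{HBM}, \cite{But} and \cite{BMP}. \cite{Lan} introduced data-driven
score tests for this problem, studied their consistency, and expected them to
be asymptotically optimal in infinitely many directions. For Gaussian noise
there is also related work on mixtures. \cite{DJ} and \cite{JZ19} treat a
degenerate null signal. \cite{ZV} show that the likelihood ratio statistic
diverges when the null signal has infinite support. For signals on a bounded
interval, the squared Hellinger risk of estimating the density of the
observations has order $k_n/n$, where $k_n=\log n/\log\log n$ (\cite{PW},
\cite{CW}). We know of no earlier result that determines the best efficiency
of a deconvolution test uniformly over all alternatives.

In this paper we determine it. We look for the largest $\cE_n$ such that one
test of level $\alpha_n$, with $n$ observations, detects with power $\beta$
\emph{every} signal distribution that the Neyman--Pearson test detects with
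$\cE_n n$ observations. For Gaussian noise and $x_n=\log(1/\alpha_n)$ the
answer is
\[
\cE_n\sim
\begin{cases}
\bigl(\Phi^{-1}(1-\alpha_n)+\Phi^{-1}(\beta)\bigr)\big/\sqrt{2k_n},
   & x_n\ll k_n,\\[2pt]
\chi^2_{2,\beta}\big/\chi^2_{4,\beta}, & k_n\ll x_n\ll k_n^2,\\[2pt]
1, & x_n\gg k_n^2,
\end{cases}
\]
where $\chi^2_{j,\beta}$ is the $\beta$-quantile of $\chi^2_j$. The answer
depends neither on the null density nor on the variance of the noise. The
first line is the answer for a Gaussian shift of dimension $k_n$. That analogy
predicts efficiency one as soon as $x_n\gg k_n$, and the second line shows
that the prediction is wrong. The reason is a family of alternatives against
which the Neyman--Pearson test needs one outlying observation, while a test
that must serve the whole family needs two. An inequality for subordinators
shows that no alternatives are worse than these.

In Section \ref{S2}, we define uniform efficiency. In Section \ref{S3}, we
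construct a score statistic and find the number of components it needs. In
Section \ref{S4}, we treat the extreme observations. In Section \ref{S5}, we
define the tests and state the main theorem. In Section \ref{S6}, we turn to
noise with exponential tails. All proofs are in the Appendix.

\section{Notation and basic assumptions}\label{S2}

We observe $Y_i=X_i+\varepsilon_i$, $i=1,\ldots,n$. All the variables on the
right are independent, $X_i$ has an unknown distribution $F$ on $\R$, and
$\varepsilon_i$ has a known density $h>0$. The density of $Y_i$ is
$q_F=F\ast h$ and its law is $Q_F$. The symbols $P_F$ and $E_F$ refer to the
sample. The null hypothesis is $F=F_0$, and is indicated by the index $0$. The
norm of $L_2(Q_0)$ is $\|\cdot\|$. Throughout the paper we assume that

\medskip
$\langle\mathbf{A}\rangle$\quad $F_0$ has a density that vanishes outside
$[-M,M]$, for some $M\ge1$.
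\medskip

\noindent Nothing is assumed about the alternatives. In Sections
\ref{S3}--\ref{S5} we also assume that

\medskip
$\langle\mathbf{G}\rangle$\quad $h=\varphi$ is the standard normal density.
\medskip

\noindent Any other known variance is reduced to this one by scaling.

Fix a power $\beta\in(0,1)$ and levels $\alpha=\alpha_n>0$ with
$\sup_n\alpha_n<\beta$. Omitting the index $n$, write
\[
\nu=\log n,\qquad k=\frac{\nu}{\log\nu},\qquad x=\log\frac1\alpha,\qquad
z=\Phi^{-1}(1-\alpha)+\Phi^{-1}(\beta).
\]
Then $z^2\asymp x$, and $z^2\sim2x$ if $\alpha\to0$. We write $a\ll b$ for
$a=o(b)$. Define $0<\gamma_1<\gamma_2$ by
\[
e^{-\gamma_1}=1-\beta,\qquad (1+\gamma_2)e^{-\gamma_2}=1-\beta .
\]
Thus a Poisson variable with mean $\gamma_j$ is at least $j$ with probability
$\beta$, and $2\gamma_j=\chi^2_{2j,\beta}$.

\begin{definition}\label{D1}
Let $\cA_n(m)$ be the set of all $F$ against which the Neyman--Pearson test of
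level $\alpha_n$ with $m$ observations has power at least $\beta$. Put
\[
\Pi_n(m)=\sup_\psi\ \inf_{F\in\cA_n(m)}E_F\,\psi(Y_1,\ldots,Y_n),
\]
where $\psi$ ranges over all tests of level $\alpha_n$. Call $\cE_n$ the
\emph{uniform efficiency} of the problem if for every $\eta\in(0,1)$
\begin{align}
\liminf_n\,\Pi_n\bigl(\lfloor(1-\eta)\cE_nn\rfloor\bigr)&\ge\beta,\label{att}\\
\limsup_n\,\Pi_n\bigl(\lceil(1+\eta)\cE_nn\rceil\bigr)&<\beta.\label{imp}
\end{align}
\end{definition}

\begin{remark}
Without noise, already $\Pi_n(1)=\alpha$. Indeed, cut the line into $J$
intervals of equal $F_0$-probability, and condition $F_0$ on a random union of
$\lfloor\alpha J\rfloor$ of them. The Neyman--Pearson test has power one with
one observation. But the average law of $n$ observations tends to the null law
in total variation as $J\to\infty$.
\end{remark}

We use the notation
\[
\ell_F=\log\frac{q_F}{q_0},\qquad L_m=L_m(F)=\sum_{i=1}^m\ell_F(Y_i),\qquad
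\Lambda_n=\sup_FL_n(F),
\]
and $D^2(F)=\int(\sqrt{q_F}-\sqrt{q_0})^2$ for the squared Hellinger distance.
Positive constants $C,c$ do not depend on $n$ or $F$. Inequalities are claimed
for all sufficiently large $n$.

\section{Score statistic for Gaussian deconvolution}\label{S3}

Call $F$ \emph{local} if $nD^2(F)\le\nu^{22}$. The other alternatives will be
easy to detect. Divide the line into the \emph{centre} and the \emph{tails},
\[
\cC=\{y:\ nq_0(y)\ge\nu^{200}\},\qquad \cT=\R\setminus\cC .
\]
The centre is an interval with endpoints $\pm\sqrt{2\nu}+O(1)$. The powers of
$\nu$ here and below are chosen for convenience in the proofs. Set
\[
\delta_F=\Bigl(\frac{q_F}{q_0}-1\Bigr)1_{\cC},\qquad
\theta_F=\sqrt n\,\|\delta_F\| .
\]
Cut $\cC$ into equal cells of length between $\nu^{-40}/2$ and $\nu^{-40}$.
Let $\mathcal S_n$ be the space of functions that are constant on each cell,
vanish on $\cT$, and have mean zero under $Q_0$.

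\begin{proposition}\label{Pdim}
There is a subspace $\cV_n\subset\mathcal S_n$ of dimension $d\sim k$ such
that, uniformly over all local $F$,
\[
\inf_{v\in\cV_n}\|\delta_F-v\|=o(n^{-1/2}).
\]
Moreover, $\sup|\delta_F|\le\nu^{-60}$ for all local $F$.
\end{proposition}

The proof constructs $\cV_n$ from $(1+o(1))k$ Hermite functions and $o(k)$
piecewise polynomial terms. The latter account for mass that $F$ places far
from $[-M,M]$. Let $l=(l_1,\ldots,l_d)$ be an orthonormal basis of $\cV_n$.
The \emph{score statistic} is
\[
U_n=|Z_n|^2,\qquad Z_n=\frac1{\sqrt n}\sum_{i=1}^nl(Y_i).
\]

\begin{proposition}\label{Pchi}
Let $a_F=E_FZ_n$. Uniformly over all local $F$, we have $|a_F|=\theta_F+o(1)$
and
\[
\sup_t\bigl|P_F(U_n\le t)-P\bigl(\chi^2_d(|a_F|^2)\le t\bigr)\bigr|\to0,
\]
where $\chi^2_d(\cdot)$ denotes a noncentral chi-square variable.
\end{proposition}

\noindent{\bf Example 1.} The scores of \cite{Lan} have the form
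$l^\ast(y)=E_0[u(X)\mid Y=y]$, where $u=(u_1,\ldots,u_r)$ and
$\int u\,dF_0=0$. Call $u$ an \emph{$r$-system} if $r\le\nu$, the coordinates
of $l^\ast$ are orthonormal in $L_2(Q_0)$, and $|u|\le n^{1/2-c}$ on $[-M,M]$
for some $c>0$. For $a\in\R^r$ with $|a|\le\nu$, an $r$-system gives a signal
distribution $F_a$ with
\begin{equation}\label{Fa}
dF_a=\bigl(1+n^{-1/2}a\cdot u\bigr)\,dF_0,\qquad
q_{F_a}=\bigl(1+n^{-1/2}a\cdot l^\ast\bigr)\,q_0 .
\end{equation}
\cite{ZV} use such perturbations with polynomial $u$ and fixed $r$. The next
result lets $r$ grow, and shows that the dimension in Proposition \ref{Pdim}
is asymptotically the smallest possible.

\begin{proposition}\label{Psys}
For every $\eta\in(0,1)$ there is an $r$-system of polynomials with
$r=\lfloor(1-\eta)k\rfloor$.
\end{proposition}

\section{Extreme observations}\label{S4}

Under a local alternative few observations fall in $\cT$, but they may carry
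most of the likelihood ratio. We write $L_m=L_m^{\cC}+L_m^{\cT}$, where
\[
L_m^{B}=\sum_{i=1}^m\bigl\{\ell_F(Y_i)1_B(Y_i)-Q_F(B)+Q_0(B)\bigr\}.
\]
For positive integrable functions $g_1,\ldots,g_N$ on $\cT$ define
\begin{equation}\label{Tn}
T_n=\log\frac1N\sum_{j=1}^N\exp\Bigl\{\sum_{i:\,Y_i\in\cT}
\log\frac{g_j(Y_i)}{nq_0(Y_i)}-\int_{\cT}(g_j-nq_0)\Bigr\}.
\end{equation}
Let $s(y)$ be the distance from $y$ to $\cC$, and put
\[
w=x+\log\nu,\qquad W_n=\sum_{i=1}^ns(Y_i)^2\,1\{s(Y_i)>w^{1/3}\}.
\]

\begin{proposition}\label{Ptail}
\leavevmode
\begin{enumerate}
\item Let $x\le\nu^{20}$. Then $P_0(W_n>4w)\le2e^{-w}$. The functions $g_j$
can be chosen so that, on the event $\{W_n\le4w\}$, for all local $F$,
\[
T_n\ge L_n^{\cT}(F)-Cw^{1/3}\log^3\nu .
\]
\item For all $t\ge\nu^{20}$, $P_0(\Lambda_n\ge t+t^{0.45})\le3e^{-t}$.
\end{enumerate}
\end{proposition}

From now on $T_n$ is built from these functions. Its exponential moments
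combine with those of $U_n$ as if the two statistics were independent.

\begin{proposition}\label{Pmgf}
Let $\bar U_n=\min(U_n,\nu^{23})$. Then $E_0e^{T_n}\le1$, and for all
$\lambda\in(0,1)$
\[
E_0\exp\bigl(T_n+\lambda\bar U_n/2\bigr)\le2(1-\lambda)^{-d/2}.
\]
The same bound holds with $T_n$ replaced by $0$.
\end{proposition}

\section{Efficiency of tests}\label{S5}

For $x\le\nu^{20}$ let
$\mathcal R_n=\{W_n>4w\}\cup\{\Lambda_n\ge3\nu^{20}\}$. By Proposition
\ref{Ptail}, $P_0(\mathcal R_n)\le3\alpha/\nu$.

\begin{definition}\label{D2}
Let $x\le\nu^{20}$, and let $c_n$ be the smallest number with
$P_0(U_n>c_n)\le\alpha(1-4/\nu)$. The test $\psi_n$ rejects on
\[
\mathcal R_n\cup\{T_n\ge w\}\cup\{U_n>c_n\}.
\]
For $\tau\in(0,1)$, the test $\psi_n^\tau$ rejects on
\[
\mathcal R_n\cup\Bigl\{T_n+\Bigl(1-\frac\tau2\Bigr)\frac{\bar U_n}2
\ge x+1+\frac d2\log\frac2\tau\Bigr\}.
\]
If $x>\nu^{20}$, the test $\psi_n^\tau$ rejects when
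$\Lambda_n\ge x+2x^{0.45}$.
\end{definition}

By Propositions \ref{Ptail} and \ref{Pmgf}, both tests have level $\alpha$ for
large $n$. Neither depends on $\beta$. The first is meant for $x\ll k$. The
second imitates every Neyman--Pearson test at once, with slightly fewer
observations and a higher threshold.

\begin{proposition}\label{Pkey}
Let $x\ge k$ and $\tau\in(0,1)$. There is a constant $C_\tau\ge1$ such that,
with $R=C_\tau k+2x^{0.45}$, uniformly over all distributions $F$,
\[
E_F\psi_n^\tau\ge P_F\bigl(L_{\lfloor(1-\tau)n\rfloor}>x+R\bigr)-o(1).
\]
\end{proposition}

The next result bounds the number of observations needed to make up for the
higher threshold. It holds for any noise density $h>0$.

\begin{proposition}\label{Psub}
Let $x\to\infty$, $R=o(x)$, $m\to\infty$ and $m'/m\to\gamma_2/\gamma_1$. Then
\[
\liminf_n\ \inf_{F\in\cA_n(m)}P_F(L_{m'}>x+R)\ge\beta .
\]
\end{proposition}

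We can now state the main theorem.

\begin{theorem}\label{Tmain}
Assume $\langle A\rangle$ and $\langle G\rangle$.
\begin{enumerate}
\item If $x\ll k$, in particular if the level is fixed, then the uniform
efficiency is $z/\sqrt{2k}$.
\item If $k\ll x\ll k^2$, then the uniform efficiency is $\gamma_1/\gamma_2$.
\item The uniform efficiency is $1$ if and only if $x/k^2\to\infty$.
\end{enumerate}
The bound \eqref{att} is attained by $\psi_n$ in part 1, by $\psi_n^{\eta}$ in
part 2, and by $\psi_n^{\eta/2}$ in part 3.
\end{theorem}

\noindent{\bf Example 2.} Let $\alpha_n=n^{-b}$ with $b>0$. Part 2 applies for
every $b$. The uniform efficiency is about $0.413$ for $\beta=0.5$ and about
$0.592$ for $\beta=0.9$. At the levels $\alpha_n=n^{-\log n}$, and at the
Bahadur levels $\alpha_n=e^{-bn}$, it is one.
\medskip

The proof also gives the exact minimax separation in the Hellinger distance,
and shows that the loss in part 2 disappears for bounded signals.

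\begin{corollary}\label{Cor}
Assume $\langle A\rangle$ and $\langle G\rangle$, and let $\eta\in(0,1)$.
\begin{enumerate}
\item Let $\alpha$ be fixed. The smallest power of $\psi_n$ over all $F$ with
$nD^2(F)\ge(1+\eta)z\sqrt{k/8}$ is at least $\beta-o(1)$. No tests of level
$\alpha$ have this property with $1-\eta$ in place of $1+\eta$.
\item Let $x\gg k$. The smallest power of $\psi_n^{\eta/2}$ over all
$F\in\cA_n(\lfloor(1-\eta)n\rfloor)$ supported in a fixed bounded interval is
at least $\beta-o(1)$.
\end{enumerate}
\end{corollary}

\begin{remark}
We do not determine the efficiency in the transition zones $x\asymp k$ and
$x\asymp k^2$, and we do not treat unknown noise. Since $k$ grows very slowly,
the results describe limits. The constants in Definition \ref{D2} are not
recommendations for finite samples.
\end{remark}

\section{Noise with exponential tails}\label{S6}

Efficiency one in Theorem \ref{Tmain} is due to the light tails of the noise.
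When $x\gg k^2$, an outlier that contributes about $x$ to the log-likelihood
ratio has random fluctuations of order $\sqrt x$. These hide the price, of
order $k$, of not knowing the alternative. The effect is absent under the
condition

\medskip
$\langle\mathbf{L}\rangle$\quad $\log h$ is Lipschitz on $\R$, and
$h(y)\le Ce^{-c|y|}$ for all $y$.
\medskip

\noindent The Laplace and logistic densities satisfy $\langle L\rangle$.

\begin{theorem}\label{Texp}
Assume $\langle A\rangle$ and $\langle L\rangle$. For every sequence
$\alpha_n\to0$, the bound \eqref{imp} holds with $\cE_n=\gamma_1/\gamma_2$. If
$x\ge n^b$ for some $b>1/2$, then the uniform efficiency is
$\gamma_1/\gamma_2$, and it is attained by the test that rejects for large
$\Lambda_n$.
\end{theorem}

\noindent We do not claim that the exponent $1/2$ is the best possible.

\noindent{\bf Appendix.}
\medskip

Statements that are uniform in $F$ are proved along an arbitrary sequence
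$F=F_n$, and we pass to subsequences freely. ``With high probability'' means
with probability tending to one. We write $a\preceq b$ if
$a\le e^{C\sqrt\nu}\,b$.

If $P$ has log-likelihood ratio $L$ with respect to $P_0$, and $\psi$ has
level $\alpha$, then $E\psi-e^tE_0\psi=E\psi(1-e^{t-L})$. Hence for all $t$
\begin{equation}\label{NP}
E\psi\le\alpha e^t+E(1-e^{t-L})_+\le e^{t-x}+P(L>t).
\end{equation}
If $L\sim N(\vartheta^2/2,\vartheta^2)$, the infimum over $t$ of the middle
expression is $\Phi(\vartheta-\Phi^{-1}(1-\alpha))$. In the other direction,
the test $\{L>x\}$ has level $\alpha$. For any Borel set $B$, including
$B=\R$, the inequality $1+t\le e^t$ gives
\begin{equation}\label{neg}
E_Fe^{-L_m^B}\le1,\qquad
E_Fe^{-L_m^B/2}\le\exp\Bigl(-\frac m2\int_B(\sqrt{q_F}-\sqrt{q_0})^2\Bigr).
\end{equation}
Since $|q_F-q_0|\le2\sqrt{q_0}\,|\sqrt{q_F}-\sqrt{q_0}|+(\sqrt{q_F}-\sqrt{q_0})^2$,
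we also have
\begin{equation}\label{CS}
\int|g|\,|q_F-q_0|\le2D(F)\|g\|+D^2(F)\sup|g| .
\end{equation}

Under $\langle G\rangle$, the function $q_F$ is entire for every finite
positive measure $F$, and
\begin{equation}\label{gauss}
|q_F(y+iv)|\le e^{v^2/2}q_F(y),\quad |(\log q_0)'(y)+y|\le M,\quad
\Bigl|\log\frac{q_0}{\varphi}(y)\Bigr|\le M|y|+\frac{M^2}2 .
\end{equation}
Let $H_j$ be the orthonormal Hermite polynomials, defined by
$e^{ty-t^2/2}=\sum_jt^jH_j(y)/\sqrt{j!}$. We use Cram\'er's inequality
$|H_j(y)|\le Ce^{y^2/4}$ and the relations
\begin{equation}\label{herm}
\begin{gathered}
EH_j(t+\varepsilon)=\frac{t^j}{\sqrt{j!}},\qquad
EH_j^2(t+\varepsilon)=\sum_{i=0}^j\binom ji\frac{t^{2i}}{i!}\le e^{2|t|\sqrt j},\\
|H_j(y)|\le e^{|y|\sqrt j+j/2}.
\end{gathered}
\end{equation}
For the last one, majorize the generating series by that of $e^{t|y|+t^2/2}$
and take $t=\sqrt j$. The inequalities of Markov, Nikolskii and Remez for
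polynomials can be found in \cite{BE}.

\begin{lemma}\label{Lpt}
Under $\langle G\rangle$, for all local $F$ and all $y\in\R$,
\[
|(q_F-q_0)(y)|+|(q_F-q_0)'(y)|\le\nu^{30}\bigl(\sqrt{q_0(y)/n}+1/n\bigr).
\]
\end{lemma}

\begin{proof}
Let $g=q_F-q_0$, and let $I$ be the interval of length $1/\nu$ centred at $y$.
By \eqref{gauss}, $q_0\le Cq_0(y)$ on $I$ if $|y|\le3\sqrt\nu$, and
$q_0\le1/n$ on $I$ otherwise. So \eqref{CS} gives
$\int_I|g|\le C\nu^{22}(\sqrt{q_0(y)/n}+1/n)$. Also $|g|\le2$ on the unit disc
around $y$. Hence the Taylor polynomial $p$ of degree $\lceil\nu\rceil$
satisfies $|g-p|+|g'-p'|\le n^{-2}$ on $I$. The inequalities of Nikolskii and
Markov give $\sup_I|p|\le C\nu^3\int_I|p|$ and
$\sup_I|p'|\le C\nu^3\sup_I|p|$. The lemma follows.
\end{proof}

\begin{proof}(Proposition \ref{Pdim}).
Let $J$ be the smallest even integer with $J!\ge nM^{2J}$. By Stirling's
formula, $J\sim k$. Put $B=3\sqrt\nu$ and let $F$ be local.

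\emph{Step 1: moments of $F$.} Since $Q_0(|Y|>B)\le n^{-4}$,
\[
F(|X|>B)\le2Q_F(|Y|>B)\le4n^{-4}+4D^2(F)\le n^{-1+o(1)}.
\]
For $j\le J$ let $\tilde H_j=H_j1_{[-3B,3B]}$. By \eqref{herm},
$\sup|\tilde H_j|\le n^{o(1)}$ and $\|\tilde H_j\|\le e^{M\sqrt J}$. So
\eqref{CS} gives $|E_F\tilde H_j(Y)-E_0\tilde H_j(Y)|\preceq n^{-1/2}$. For
$|t|\le B$, the Cauchy--Schwarz inequality gives
\[
\bigl|E\tilde H_j(t+\varepsilon)-t^j/\sqrt{j!}\bigr|
\le e^{B\sqrt J}P(|\varepsilon|>2B)^{1/2}\le n^{-8}.
\]
The event $|X|>B$ contributes at most $n^{-1+o(1)}$ to $E_F\tilde H_j(Y)$.
Consequently,
\begin{equation}\label{mom}
\Bigl|\int_{|t|\le B}t^j\,dF-\int t^j\,dF_0\Bigr|\preceq\sqrt{j!/n}\quad(j\le J),
\qquad \int_{|t|\le B}t^J\,dF\preceq\sqrt{J!/n}.
\end{equation}
The second bound follows from the first because $M^J\le\sqrt{J!/n}$.

\emph{Step 2: the inner part of $F$.} Write $F=F_1+F_2$, where $F_1$ is the
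restriction of $F$ to $[-\sqrt J,\sqrt J]$. Then
\[
q_{F_1}-q_0=\varphi\sum_{j\ge0}b_jH_j,\qquad
b_j=\frac1{\sqrt{j!}}\int t^j\,d(F_1-F_0).
\]
For $j\le J$ we have
\[
\int_{\sqrt J<|t|\le B}|t|^j\,dF\le J^{(j-J)/2}\int_{|t|\le B}t^J\,dF
\preceq\sqrt{j!/n},
\]
so $|b_j|\preceq n^{-1/2}$ by \eqref{mom}. For $j>J$ use
$|t|^j\le J^{(j-J)/2}t^J$ on the supports of $F_1$ and $F_0$. This gives
$|b_j|\preceq n^{-1/2}\prod_{i=J+1}^j(J/i)^{1/2}$. Put
$K=J+\lceil\nu^{0.9}\rceil$. At $j=K$ the product is at most
$\exp(-\nu^{1.8}/(8J))\le\exp(-\nu^{0.8})$, and each further factor is at most
$(J/K)^{1/2}$. By Cram\'er's inequality,
\begin{equation}\label{inner}
|q_{F_1}-q_0|\preceq\sqrt{\varphi/n},\qquad
\Bigl|q_{F_1}-q_0-\varphi\sum_{j\le K}b_jH_j\Bigr|
\preceq e^{-\nu^{0.8}}\sqrt{\varphi/n}.
\end{equation}

\emph{Step 3: the outer part of $F$.} Within distance one of $\cC$ we have
$1/n\preceq\varphi$ and $q_0\preceq\varphi\preceq q_0$. There Lemma \ref{Lpt}
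and \eqref{inner} give $q_{F_2}\preceq\sqrt{\varphi/n}$. Since $F_2$ is a
positive measure, \eqref{gauss} shows that the entire function
$g(\zeta)=\sqrt n\,e^{\zeta^2/4}q_{F_2}(\zeta)$ satisfies
$|g(y+iv)|\preceq e^{v^2/4}$ for such $y$.

Cut $\cC$ into $O(\nu^{1/4})$ intervals $I$. Take them of length at most one
within distance $\nu^{1/4}$ of the endpoints of $\cC$, and of length at most
$\nu^{1/4}$ elsewhere. On the disc of radius $|I|$ around the midpoint of $I$
we have $|g|\preceq1$. So the Taylor polynomial of degree
$\lceil\nu^{0.6}\rceil$ approximates $g$ on $I$ with error
$\preceq2^{-\nu^{0.6}}$.

Let $V$ be spanned by the functions $\varphi H_j1_{\cC}/q_0$, $j\le K$, and
$y^ie^{-y^2/4}1_I/q_0$, $i\le\lceil\nu^{0.6}\rceil$. Then
$\dim V\le K+O(\nu^{0.85})=(1+o(1))k$. We have found $v\in V$ with
$|\delta_F-v|\preceq2^{-\nu^{0.6}}\sqrt{\varphi/n}\,/q_0$ on $\cC$. Hence
$\|\delta_F-v\|=o(n^{-1/2})$.

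\emph{Step 4: step functions.} By Lemma \ref{Lpt},
$|\delta_F|+|\delta_F'|\le\nu^{31}(nq_0)^{-1/2}$ on $\cC$. This gives the
bound on $\sup|\delta_F|$. It also shows that replacing $\delta_F$ by its
$Q_0$-averages over the cells changes it by $o(n^{-1/2})$ in norm. Further,
\begin{equation}\label{mass}
Q_0(\cT)\le\nu^{200}/n,\qquad Q_F(\cT)\le2Q_0(\cT)+2D^2(F)\le3\nu^{200}/n,
\end{equation}
so $\int\delta_F\,dQ_0=O(\nu^{200}/n)$. Thus $\delta_F$ is within
$o(n^{-1/2})$ of $\mathcal S_n$. Take for $\cV_n$ the orthogonal projection of
$V$ on $\mathcal S_n$, enlarged if necessary to have dimension at least $k$.
\end{proof}

We shall use the following theorem of \cite{Ben}. Let $\xi_1,\ldots,\xi_n$ be
i.i.d. centred vectors in $\R^d$ with identity covariance. Then the law of
$n^{-1/2}\sum\xi_i$ and the standard normal law differ by at most
$Cd^{1/4}E|\xi_1|^3/\sqrt n$ on every convex set.

\begin{proof}(Proposition \ref{Pchi}).
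The vector $a_F$ consists of the coordinates of the projection of
$\sqrt n\,\delta_F$ on $\cV_n$. So $|a_F|=\theta_F+o(1)$ by Proposition
\ref{Pdim}. Also $\theta_F^2\le5nD^2(F)\le5\nu^{22}$. Every cell has
$Q_0$-probability at least $\nu^{160}/(2n)$, and therefore
\begin{equation}\label{supl}
\sup_y|l(y)|\le2\nu^{-80}\sqrt n .
\end{equation}
Under $Q_F$ the covariance of $l(Y)$ is the identity plus $O(\nu^{-60})$ in
operator norm. By \eqref{supl} and Bentkus' theorem, we may replace $Z_n$ by a
normal vector with the same mean and covariance. The law of that vector is
within $o(1)$ of $N(a_F,\mathrm{Id})$ in total variation.
\end{proof}

\begin{proof}(Proposition \ref{Psys}).
Let $u(t)=\sum_{j\le r}b_jt^j$ satisfy $\int u\,dF_0=0$ and
$\int u^2\,dF_0=1$, and let $l^\ast$ be its score. The set
$\{|u|\le2\}\cap[-M,M]$ has $F_0$-probability at least $3/4$. Since $F_0$ has
a density, this set has Lebesgue measure at least $c$. By Remez' inequality,
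$\sup_{[-M,M]}|u|\le C^r$, and hence $\sum|b_j|\le C^r$. By \eqref{herm},
\[
1=\sum_jb_j\int t^ju\,dF_0=\sum_jb_j\sqrt{j!}\,E_0\bigl[H_j(Y)l^\ast(Y)\bigr]
\le C^r\sqrt{r!}\,\|l^\ast\| .
\]
As $r!=n^{1-\eta+o(1)}$, we get
$\sup_{[-M,M]}|u|\le n^{1/2-\eta/3}\|l^\ast\|$. By homogeneity this holds on
the whole $r$-dimensional space of centred polynomials of degree at most $r$.
A basis of this space with orthonormal scores is an $r$-system.
\end{proof}

\begin{proof}(Proposition \ref{Ptail}).
We use a standard covering argument (compare \cite{GV}). Consider functions
that are real on an interval $I$, and analytic and bounded by $K\ge2$ on the
disc of radius $|I|$ around its midpoint. Truncate their Taylor series at
degree $C\log K$ and round the coefficients. This covers their restrictions to
$I$ by $\exp(C\log^2K)$ brackets of width one.

1. By \eqref{gauss}, $nq_0\le\nu^{200}\exp(-\sqrt\nu\,s-s^2/2)$ on $\cT$.
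Hence
\[
E_0e^{W_n/4}\le\exp\Bigl(n\int_{s>1}e^{s^2/4}q_0\Bigr)\le2,
\]
which gives the first claim. By Lemma \ref{Lpt}, $nq_F\le C\nu^{200}$ within
distance $\nu^{-1/2}$ of $\cT$, for all local $F$.

Put $\rho=w^{1/3}$. Cut each component of $\{0<s\le\rho\}$ into
$O(\rho+\log\nu)$ intervals. The first has length $\nu^{-1/2}$. Each later one
has length at most one, and at most its distance from $\cC$. By \eqref{gauss},
the covering argument applies to $nq_F$ on every interval with $K=C\nu^{200}$.
We obtain $g_1,\ldots,g_N$ with $\log N\le C\rho\log^3\nu$, such that each
local $F$ has an index $j$ with $nq_F\le g_j\le nq_F+1$ on $\{0<s\le\rho\}$.
On $\{s>\rho\}$ put $g_j=s^{-2}$. Then
$\int_{\cT}g_j\le nQ_F(\cT)+2\rho+2$.

If $W_n\le4w$, at most $4\rho$ observations have $s(Y_i)>\rho$. At each of
them $s^2\le4w$, so $nq_F\le C\nu^{200}w\,g_j$. Thus the $j$-th exponent in
\eqref{Tn} is at least $L_n^{\cT}(F)-C\rho\log\nu$. Subtracting $\log N$ gives
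the claim.

2. Put $\rho=t^{1/3}$ and $W=\sum Y_i^21\{|Y_i|>\rho\}$. As before,
$P_0(W>4t)\le2e^{-t}$. Apply the covering argument with $K=n$ on $O(\rho)$
intervals of length at most one. We obtain $\exp(C\rho\nu^2)$ functions $g_j$
such that every $F$ has an index $j$ with $nq_F\le g_j\le nq_F+1$ on
$[-\rho,\rho]$. Put $g_j(y)=y^{-2}$ elsewhere, and discard unused indices.
Then $\int g_j\le n+2\rho+2$, so $E_0\prod_i(g_j/nq_0)(Y_i)\le e^{2\rho+2}$.
On $\{W\le4t\}$,
\[
\Lambda_n\le\max_j\sum_i\log\frac{g_j(Y_i)}{nq_0(Y_i)}+4\rho\log(4nt).
\]
Markov's inequality gives $P_0(\Lambda_n\ge t+C\rho\log^2(nt))\le3e^{-t}$.
Finally, $\rho\log^2(nt)\le Ct^{1/3+1/10}=o(t^{0.45})$.
\end{proof}

\begin{proof}(Proposition \ref{Pmgf}).
Let $b\in\R^d$ with $|b|\le\nu^{12}$, and put $v=b\cdot l/\sqrt n$. This
function vanishes on $\cT$, has mean zero, and is at most $2\nu^{-68}$ in
absolute value by \eqref{supl}. Apply $1+t\le e^t$ to each term of \eqref{Tn}:
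\begin{align*}
E_0e^{T_n+b\cdot Z_n}
&=\frac1N\sum_j\Bigl(1+E_0(e^v-1)+\frac1n\int_{\cT}(g_j-nq_0)\Bigr)^n
e^{-\int_{\cT}(g_j-nq_0)}\\
&\le e^{nE_0(e^v-1)}\le e^{|b|^2/2+o(1)} .
\end{align*}
For $b=0$ the first inequality gives $E_0e^{T_n}\le1$.

Let $\Gamma\sim N(0,\lambda\,\mathrm{Id})$ and
$f(a)=E[e^{\Gamma\cdot a};\,|\Gamma|\le\nu^{12}]$. If $|a|^2\le\nu^{23}$, then
\[
f(a)=e^{\lambda|a|^2/2}P\bigl(|\Gamma+\lambda a|\le\nu^{12}\bigr)
\ge\tfrac34e^{\lambda|a|^2/2}.
\]
The function $f$ is even and convex, so it increases along rays. Hence
$e^{\lambda\bar U_n/2}\le\frac43f(Z_n)$. Now use Fubini's theorem and
$Ee^{|\Gamma|^2/2}=(1-\lambda)^{-d/2}$. The choice $N=1$, $g_1=nq_0$ gives the
case $T_n=0$.
\end{proof}

For local $F$, the bound on $\sup|\delta_F|$, Taylor's formula and
\eqref{mass} give, for $m\le n$ and $\vartheta^2=m\theta_F^2/n$,
\begin{equation}\label{LC}
E_FL_m^{\cC}=\vartheta^2/2+o(1),\qquad
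\operatorname{Var}_FL_m^{\cC}=\vartheta^2+o(1).
\end{equation}
The summands of $L_m^{\cC}$ are uniformly small. So $L_m^{\cC}$ is
asymptotically normal whenever $\vartheta$ converges.

\begin{proof}(Proposition \ref{Pkey}).
Put $m=\lfloor(1-\tau)n\rfloor$. By \eqref{neg}, $L_n\ge L_m-O_P(1)$ and
$L_n^{\cT}\ge L_m^{\cT}-O_P(1)$. Since $\Lambda_n\ge L_n$, this settles the
case $x>\nu^{20}$.

Let $x\le\nu^{20}$. If $F$ is not local, the second inequality in \eqref{neg}
shows that $P_F(\mathcal R_n)\to1$. If $F$ is local, Proposition \ref{Pchi}
gives $\bar U_n\ge\theta_F^2-O_P(\theta_F+1)$. With \eqref{LC},
\[
(1-\tau/2)\bar U_n/2-L_m^{\cC}\ge\tau\theta_F^2/4-O_P(\theta_F+1)\ge-O_P(1).
\]
Outside $\mathcal R_n$, Proposition \ref{Ptail} gives
$T_n\ge L_n^{\cT}-x^{0.45}$. Therefore
\[
T_n+(1-\tau/2)\bar U_n/2\ge L_m-x^{0.45}-O_P(1)
\]
outside $\mathcal R_n$. Since $d\sim k$, the claim follows with
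$C_\tau=1+\log(2/\tau)$.
\end{proof}

The constant $\gamma_2/\gamma_1$ comes from the following inequality.

\begin{lemma}\label{Lsub}
Let $(\sigma_t)$ be a subordinator, possibly sent to $+\infty$ at an
independent exponential time. Put $t_0=\gamma_2/\gamma_1$. If
$P(\sigma_1\ge1)\ge\beta$, then $P(\sigma_{t_0}>1)\ge\beta$.
\end{lemma}

\begin{proof}
If $\sigma$ has positive drift or infinite L\'evy measure, it is strictly
increasing while finite, and the claim holds because $t_0>1$. Otherwise
$\sigma$ is a compound Poisson process with some rate $\lambda>0$ and jumps in
$(0,\infty]$. Truncating the jumps at $2$ changes neither probability.

Let $S=\inf\{t:\sigma_t\ge1\}$ and $\Psi(t)=-\log P(S>t)$. The function $\Psi$
is smooth. Also $0\le\Psi'\le\lambda$, since $S$ is a jump time. We use the
theorem of \citet[Section 4]{EMP}: for a compound Poisson process with
nonnegative jumps and any $y>0$, the function $P(\sigma_t\le y)^{1/t}$ is
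nonincreasing in $t$. Letting $y\uparrow1$, we see that $\Psi(t)/t$ is
nondecreasing. The hypothesis says that $\Psi(1)\ge\gamma_1$. Hence
$\Psi(t_0)\ge\gamma_2$.

If $\sigma_{t_0}\le1$, then either $S>t_0$ or there is no jump in $(S,t_0]$.
Since $\lambda(t_0-t)\ge\Psi(t_0)-\Psi(t)$,
\begin{align*}
P(\sigma_{t_0}\le1)&\le e^{-\Psi(t_0)}
+\int_0^{t_0}\Psi'(t)e^{-\Psi(t)}e^{-\lambda(t_0-t)}\,dt\\
&\le\bigl(1+\Psi(t_0)\bigr)e^{-\Psi(t_0)}\le(1+\gamma_2)e^{-\gamma_2}=1-\beta .
\qedhere
\end{align*}
\end{proof}

\begin{proof}(Proposition \ref{Psub}).
Let $F\in\cA_n(m)$. By \eqref{neg}, along a subsequence $L_m/x$ converges in
law to a variable with values in $[0,\infty]$. Let $f(\lambda)$, $\lambda>0$,
be its Laplace transform. By \eqref{neg} and Jensen's inequality,
$e^{-\lambda L_j/x}$ has second moment at most one for all $j$, as soon as
$x\ge2\lambda$. So Laplace transforms converge together with the laws. If
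$j/m\to t>0$, then
\[
E_Fe^{-\lambda L_j/x}=\bigl(E_Fe^{-\lambda L_m/x}\bigr)^{j/m}\to f(\lambda)^t .
\]
Thus $L_j/x$ converges in law to a variable $\sigma_t$ in $[0,\infty]$ with
Laplace transform $f^t$. If $f\equiv0$, then $\sigma_t=\infty$ and the claim
holds. Otherwise these laws form a convolution semigroup, and $\sigma$ is a
possibly killed subordinator.

By \eqref{NP}, $P_F(L_m>x-\sqrt x)\ge\beta-o(1)$. Hence
$P(\sigma_1\ge1)\ge\beta$. Lemma \ref{Lsub} gives
$\liminf P_F(L_{m'}>x+R)\ge P(\sigma_{t_0}>1)\ge\beta$.
\end{proof}

\begin{proof}(Theorem \ref{Tmain}, the bound \eqref{att}).
\emph{Part 1.} Let $m=\lfloor(1-\eta)nz/\sqrt{2k}\rfloor$ and $F\in\cA_n(m)$.
Note that $n/m\asymp\sqrt{k/x}\to\infty$. We may assume that $F$ is local,
since otherwise $P_F(\mathcal R_n)\to1$. We may also assume that $\alpha$
converges. Along a subsequence one of two cases occurs.

Suppose first that $P_F(L_m^{\cT}>bx)\ge b$ for some fixed $b>0$. Put
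$\lambda=1/(2\max(x,1))$. The function $f(v)=1+\lambda(v-1)-v^\lambda$ is
nonnegative, and it decreases on $(0,1]$. By \eqref{neg},
\[
E_Fe^{-\lambda L_m^{\cT}}\le1-E_Ff\bigl(e^{-L_m^{\cT}}\bigr)
\le1-bf(e^{-bx})\le1-c .
\]
The last step holds because $f(e^{-bx})$ is positive and continuous in
$x\ge\log(1/\beta)$, and tends to $1-e^{-b/2}$ as $x\to\infty$. Therefore
$E_Fe^{-\lambda L_n^{\cT}}\le e^{-cn/m}$, and with high probability
$L_n^{\cT}\ge cxn/m\asymp\sqrt{kx}$. Since $w+w^{1/3}\log^3\nu\ll\sqrt{kx}$,
Proposition \ref{Ptail} shows that the power of $\psi_n$ tends to one.

In the other case $L_m\le L_m^{\cC}+o_P(x)$. Let $\vartheta^2=m\theta_F^2/n$.
We claim that $\liminf\vartheta/z\ge1$. Suppose instead that $\vartheta/z$
tends to a limit smaller than one. If $\alpha\to0$, then \eqref{LC} gives
$L_m\le(1-c)x$ with high probability. By \eqref{NP} the Neyman--Pearson power
tends to zero. If $\lim\alpha>0$, the first bound in \eqref{NP} and asymptotic
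normality of $L_m^{\cC}$ show that this power is at most
$\Phi(\vartheta-\Phi^{-1}(1-\alpha))+o(1)$. Both conclusions contradict
$F\in\cA_n(m)$. The claim follows, and it yields
\[
|a_F|^2\ge(1+\eta)z\sqrt{2d}.
\]
If $\lim\alpha>0$, Proposition \ref{Pchi} at $F_0$ gives
$c_n=d+(\Phi^{-1}(1-\alpha)+o(1))\sqrt{2d}$. The same proposition at $F$ then
gives $P_F(U_n>c_n)\ge\beta-o(1)$. If $\alpha\to0$, Proposition \ref{Pmgf} and
the Chernoff bound, optimized as in \citet[Lemma 1]{LM}, give
$P_0(\bar U_n\ge d+2\sqrt{dt}+2t)\le2e^{-t}$. Taking $t=x+1$, we get
$c_n\le d+(1+o(1))z\sqrt{2d}$. Under $P_F$ we have
$U_n=d+|a_F|^2+O_P(\sqrt d+|a_F|)$, so the power tends to one.

\emph{Part 2.} Apply Proposition \ref{Pkey} with $\tau=\eta$. Here $R=o(x)$,
so Proposition \ref{Psub} applies with
$m=\lfloor(1-\eta)n\gamma_1/\gamma_2\rfloor$ and
$m'=\lfloor(1-\eta)n\rfloor$.

\emph{Part 3.} Let $x\gg k^2$, $m=\lfloor(1-\eta)n\rfloor$,
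$m'=\lfloor(1-\eta/2)n\rfloor$ and $F\in\cA_n(m)$. In Proposition \ref{Pkey}
with $\tau=\eta/2$ we now have $R=o(\sqrt x)$. By \eqref{NP},
\begin{equation}\label{start}
P_F(L_m>x-R)\ge\beta-o(1).
\end{equation}
We have to show that $P_F(L_{m'}>x+R)\ge\beta-o(1)$.

Choose $b=b_n$ with $R^2\ll b\ll x$. In particular $b\gg\nu$. Let $\xi_i$ be
$\ell_F(Y_i)$ truncated at the levels $\pm b$, and let
$\Sigma=\sum_{i\le m}\xi_i$. From \eqref{neg} we get
$P_F(\ell_F(Y)<-b)\le e^{-b}$ and $E_Fe^{-\xi_1}\le1+e^{-b}$. Therefore
\begin{equation}\label{trunc}
nP_F(\ell_F(Y)<-b)\to0,\qquad E_Fe^{-\Sigma}\le2 .
\end{equation}
Let $b_1$ and $b_2$ be the mean and the standard deviation of $\Sigma$. By
\eqref{trunc}, $b_1\ge-\log2$ and $P_F(\Sigma<-\sqrt x)\to0$. If $b_2\ge cx$,
the Berry--Esseen theorem applies with error $O(b/b_2)=o(1)$, and it forces
$b_1/b_2\to\infty$. So along a subsequence either

(a) $b_1\ge cx$ and $b_2=o(b_1)$, or

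(b) $\Sigma=o_P(x)$.

\noindent In case (a), with high probability
$L_{m'}-L_m\ge\sum_{m<i\le m'}\xi_i\ge cx>2R$. Together with \eqref{start}
this is enough.

In case (b) we show that
\begin{equation}\label{anti}
P_F(x-R<L_m\le x+2R)\to0 .
\end{equation}
This is enough too, because $L_{m'}\ge L_m-R$ with high probability by
\eqref{neg}. With high probability, for all $i\le m$,
\begin{equation}\label{typ}
|\varepsilon_i|\le2\sqrt\nu,\qquad q_F(X_i)\ge n^{-2}(1+X_i^2)^{-1}.
\end{equation}
For the second property, note that $q_F\ge\varphi(1)F([j,j+1))$ on $[j,j+1)$.
So the intervals $[j,j+1)$ on which it can fail have total $F$-mass
$O(n^{-2})$. Next, up to an event of vanishing probability, $L_m>x-R$ implies
that $\ell_F(Y_i)>b$ for some $i\le m$. Since $\ell_F(y)\le(|y|+M)^2/2$, this
and \eqref{typ} imply $\max_{i\le m}|X_i|\ge\sqrt b$.

Put $\varrho=(2\log(\varphi(0)/q_F))^{1/2}$. We have
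$(\log q_F)'(y)=-E_F[\varepsilon\mid Y=y]$ and
$E_F[e^{\varepsilon^2/2}\mid Y=y]=\varphi(0)/q_F(y)$. So Jensen's inequality
gives $|(\log q_F)'|\le\varrho$, as in \cite{JZ09}. It follows that $\varrho$
is $1$-Lipschitz. Let $i\le m$ be the first index that maximizes $|X_i|$.
Suppose that $|X_i|\ge\sqrt b$ and that the second property in \eqref{typ}
holds. Then $\varrho=o(|X_i|)$ on the interval $|y-X_i|\le2\sqrt\nu$. By
\eqref{gauss}, $\ell_F'=(1+o(1))X_i$ on this interval. Condition on all the
signals and on all the noise variables except $\varepsilon_i$. The values
$|\varepsilon_i|\le2\sqrt\nu$ for which $x-R<L_m\le x+2R$ form an interval of
length $O(R/\sqrt b)=o(1)$. This proves \eqref{anti}.
\end{proof}

For the lower bounds we average over random signs, as in \cite{IS}. Given an
$r$-system and $0<b\le1$, let $a$ be uniform on $\{-b,b\}^r$. Let $\bar P$ be
the average of the laws of $n'\le n$ observations from \eqref{Fa}, and let
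$\bar L$ be its log-likelihood ratio. Put $\Delta^2=rb^4/2=|a|^4/(2r)$.

\begin{lemma}\label{Lmix}
Under $\bar P$ we have $\bar L\le\Delta^2+O_P(1)$. Suppose also that $n'=n$,
$r\to\infty$ and $b\to0$. If $\Delta\to\Delta_0\in(0,\infty)$, then
$\bar L\to_dN(\Delta_0^2/2,\Delta_0^2)$. If $\Delta\to\infty$, then
$\bar L/\Delta^2\to1/2$ in probability.
\end{lemma}

\begin{proof}
With an independent copy $a'$ of $a$,
\[
\bar Ee^{\bar L}=E(1+a\cdot a'/n)^{n'}\le(\cosh b^2)^r\le e^{\Delta^2}.
\]
This gives the first claim. Now let $n'=n$ and
$Z^\ast=n^{-1/2}\sum l^\ast(Y_i)$. We have $|l^\ast|\le n^{1/2-c}$ and
$r\le\nu$. By Chebyshev's inequality, under each $F_a$ the empirical second
moment matrix of $l^\ast$ is within $O_P(n^{-c/2})$ of the identity. So
Taylor's formula gives $L_n(F_{a'})=a'\cdot Z^\ast-rb^2/2+o_P(1)$, uniformly
in $a'\in\{-b,b\}^r$. Hence
\[
\bar L=\sum_{j=1}^r\bigl(\log\cosh(bZ^\ast_j)-b^2/2\bigr)+o_P(1).
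\]
The sum is a convex function of $Z^\ast$. As in the proof of Proposition
\ref{Pchi}, Bentkus' theorem allows us to replace $Z^\ast$ by
$N(a,\mathrm{Id})$. The summands are then i.i.d. copies of
$\log\cosh(b^2+b\xi)-b^2/2$, with $\xi$ standard normal. This variable has
mean $b^4/4+O(b^6)$, and equals $b^2(\xi^2-1)/2+O(b^3)$ in $L_2$. The central
limit theorem and Chebyshev's inequality finish the proof.
\end{proof}

\begin{proof}(Theorem \ref{Tmain}, the lower bounds).
\emph{Part 1.} Let $m=\lceil(1+\eta)nz/\sqrt{2k}\rceil$. For a small $\eta'>0$
take the $r$-system with $r=\lfloor(1-\eta')k\rfloor$. Choose $b$ so that
$\Delta=(1-\eta')z$, that is, $|a|^2=(1-\eta')z\sqrt{2r}$. Then $b\to0$, and
$\vartheta^2=m|a|^2/n\ge(1+\eta/2)z^2$ if $\eta'$ is small. The summands of
$L_m(F_a)$ are uniformly small. The sum has variance $\vartheta^2+o(1)$, and
mean $\vartheta^2/2+o(1)$ under $F_a$ and $-\vartheta^2/2+o(1)$ under $F_0$.

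If $\lim\alpha>0$, the Neyman--Pearson power against $F_a$ is
$\Phi(\vartheta-\Phi^{-1}(1-\alpha))+o(1)$, which exceeds $\beta$. If
$\alpha\to0$, the test $\{L_m>x\}$ has power tending to one. So all the $F_a$
belong to $\cA_n(m)$. On the other hand, apply \eqref{NP} and Lemma \ref{Lmix}
to any test with $n$ observations. Its average power is at most
$\Phi((1-\eta')z-\Phi^{-1}(1-\alpha))+o(1)$ in the first case, and $o(1)$ in
the second. This proves \eqref{imp}.

\emph{Part 2.} We prove \eqref{imp} with $\cE_n=\gamma_1/\gamma_2$ in the
larger range $\sqrt\nu\ll x\ll k^2$. Let
$m=\lceil(1+\eta)n\gamma_1/\gamma_2\rceil$. Fix $\gamma$ with
$\gamma_1<\gamma<(1+\eta)\gamma_1$, and put $p=\gamma/m$. Then
$\lim np<\gamma_2$. Take an $r$-system with $r=\lfloor k/2\rfloor$. Put
$\kappa=\sqrt{x+\nu}$, and choose $A=A_n$ with
\begin{equation}\label{choice}
\kappa\ll A\ll\min(r,x).
\end{equation}
Choose $b$ so that $m|a|^2/(2n)=A$. Let $G_a$ be the mixture of $F_a$, with
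weight $1-p$, and of a point mass at $\mu$, with weight $p$. Then
\[
\frac{q_{G_a}}{q_0}=(1-p)\bigl(1+n^{-1/2}a\cdot l^\ast\bigr)+g,\qquad
g(y)=\frac{p\,h(y-\mu)}{q_0(y)}.
\]
Choose $\mu>M$ so that $\log g(\mu)=x-A/2$. By \eqref{gauss},
$\mu\asymp\kappa$, and for every fixed $t$
\begin{equation}\label{spread}
\log g(y)=\log g(\mu)+O(\kappa),\quad
\log q_0(y)=\log q_0(\mu)+O(\kappa)\qquad(|y-\mu|\le t).
\end{equation}

Consider $m$ or $n$ observations under $G_a$. Call an observation an
\emph{outlier} if its signal comes from the point mass, and \emph{regular}
otherwise. The number $N$ of outliers is asymptotically Poisson. Regular
observations have density at most $2q_0$. By \eqref{spread}, the expected
number of them in $[\mu-t,\mu+t]$ is at most
$\exp(-x+A/2+O(\kappa))=o(1)$. The sum of $g(Y_i)$ over the remaining regular
observations has expectation at most $CP(|\varepsilon|>t)$. Since $t$ is
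arbitrary, the sum of $g(Y_i)$ over all regular observations is $o_P(1)$. At
an outlier, $g(Y_i)\to\infty$ in probability. Consequently, uniformly in
$a'\in\{-b,b\}^r$, the log-likelihood ratio of $G_{a'}$ equals
\begin{equation}\label{split}
\sum_{\rm regular}\log\bigl(1+n^{-1/2}a'\cdot l^\ast(Y_i)\bigr)
+\sum_{\rm outliers}\log g(Y_i)+O_P(1).
\end{equation}
By \eqref{spread} and \eqref{choice}, the second sum is $N(x-A/2)+o_P(A)$.

With $m$ observations and $a'=a$, the first sum is $A+O_P(\sqrt A)$. So the
test $\{L_m(G_a)>x\}$ has power at least $P(N\ge1)-o(1)$, which tends to
$1-e^{-\gamma}>\beta$. Thus all the $G_a$ belong to $\cA_n(m)$.

Now take $n$ observations and let $a$ be random. Condition on the indices of
the outliers and apply Lemma \ref{Lmix} to the regular observations. Here
$\Delta^2=O(A^2/r)=o(A)$. By \eqref{split}, the log-likelihood ratio of the
averaged law is at most $N(x-A/2)+o_P(A)$. By \eqref{NP} with $t=x-A/4$, the
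average power of any test is at most $P(N\ge2)+o(1)$. The limit is smaller
than $\beta$ because $\lim np<\gamma_2$.

\emph{Part 3.} First let $\alpha\to0$ and $m=\lceil(1+\eta)n\rceil$. Take
$\gamma$ and $p=\gamma/m$ as above, and mix $F_0$ with a point mass of weight
$p$ at $\mu$. If $\mu$ grows fast enough, the test $\{\max Y_i>\mu/2\}$ shows
that this distribution belongs to $\cA_n(m)$. Any test with $n$ observations
has power at most $\alpha+1-(1-p)^n$ against it. The limit is smaller than
$\beta$, so \eqref{imp} holds with $\cE_n=1$.

It remains to show that \eqref{att} fails for $\cE_n=1$ unless
$x/k^2\to\infty$. Parts 1 and 2 cover all subsequences with $x\ll k^2$. So let
$x\asymp k^2$ and $m=\lfloor(1-\eta)n\rfloor$ with $\eta<1/2$. Repeat the
construction of part 2 with
\[
A=r/32,\qquad\log g(\mu)=x-A,
\]
and with $\gamma$ to be chosen. Then $\mu\asymp A$ and $\Delta^2\le A/4$.
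Formula \eqref{split} still holds, because its proof used only $A+\kappa\ll x$.
By \eqref{gauss}, an outlier contributes
$\log g(Y_i)=x-A+\mu\varepsilon_i+O_P(1)$.

Write $\pi(\gamma,v)=P(N\ge2)+vP(N=1)$ for a Poisson variable $N$ with mean
$\gamma$. The test $\{L_m(G_a)>x\}$ has limiting power $\pi(\gamma,1/2)$. By
\eqref{NP} with $t=x-A/4$, the average power of any test with $n$ observations
is at most
\[
\pi\bigl(\gamma/(1-\eta),\,\Phi(-A/(2\mu))\bigr)+o(1).
\]
Here $\Phi(-A/(2\mu))\le1/2-c$, where $c$ does not depend on $\gamma$ or
$\eta$. The function $\pi(\cdot,1/2)$ increases strictly from $0$ to $1$. Take
$\gamma$ slightly above the root of $\pi(\gamma,1/2)=\beta$, and take $\eta$
small. Then all the $G_a$ belong to $\cA_n(m)$, and $\limsup\Pi_n(m)<\beta$
along the subsequence.
\end{proof}

\begin{proof}(Corollary \ref{Cor}).
1. We may assume that $F$ is local. Then
\[
nD^2(F)=(1+o(1))\,\theta_F^2/4+n\int_{\cT}(\sqrt{q_F}-\sqrt{q_0})^2 .
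\]
If the last term is at least $c\sqrt k$, then \eqref{neg} gives
$L_n^{\cT}\ge c\sqrt k/2$ with high probability. By Proposition \ref{Ptail}
the power tends to one. If the last term is $o(\sqrt k)$, then
$|a_F|^2\ge z\sqrt{2d}$, and $P_F(U_n>c_n)\ge\beta-o(1)$ as before. For the
converse, use the $F_a$ from part 1 of the lower bounds. They satisfy
$nD^2(F_a)\sim|a|^2/4\sim(1-\eta')^{3/2}z\sqrt{k/8}$.

2. Repeat the proof of \eqref{att} in part 3, now with $b=k$ and $R=o(x)$. For
$F$ on a fixed bounded interval we have $|\ell_F(y)|\le C(1+|y|)$. Hence
$nP_F(|\ell_F(Y)|>k)\to0$. This gives \eqref{trunc}, and also $L_m=\Sigma$
with high probability. Case (b) then contradicts \eqref{start}, and the
argument in case (a) is unchanged.
\end{proof}

\begin{proof}(Theorem \ref{Texp}).
Convolution with $h$ is injective on compactly supported signed measures.
Indeed, their Fourier transforms are entire, and that of $h$ does not vanish
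near zero. So for each $r$ there are $r$ centred polynomials with orthonormal
scores. They form an $r$-system if $r\to\infty$ slowly enough. Under
$\langle L\rangle$ both $\log h$ and $\log q_0$ are Lipschitz, and $q_0$
vanishes at infinity. So $\mu$ can be chosen as in part 2 of the lower bounds,
and \eqref{spread} holds with $\kappa=1$. Condition \eqref{choice} can be met
whenever $x\to\infty$. The rest of that proof does not use
$\langle G\rangle$, and it gives \eqref{imp}.

Now let $x\ge n^b$ with $b>1/2$. Put $\rho=\log^2(nx)$ and
$W=\sum|Y_i|1\{|Y_i|>\rho\}$. By $\langle L\rangle$, $E_0e^{cW}\le2$ for some
$c>0$. Hence $P_0(W>Cx)\le\alpha/2$. The functions $\log(nq_F+1)$ are
uniformly Lipschitz and take values in $[0,2\nu]$. On $[-\rho,\rho]$ they are
therefore covered by $\exp(C\rho\sqrt n)$ brackets of width $n^{-1/2}$. Let
$g_j$ be the exponentials of the upper ends of the nonempty brackets, extended
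by $y^{-2}$ outside $[-\rho,\rho]$. Then $\int g_j\le n+C(\sqrt n+\rho)$.

On $\{W\le Cx\}$ at most $Cx/\rho$ observations lie outside $[-\rho,\rho]$. At
each of them $nq_F\le Cnx^2g_j$. As in part 2 of Proposition \ref{Ptail}, we
get $P_0(\Lambda_n>x+R)\le\alpha$ with
\[
R=C\rho\sqrt n+Cx/\log(nx)=o(x).
\]
The test $\{\Lambda_n>x+R\}$ has power at least $P_F(L_n>x+R)$ against every
$F$. Proposition \ref{Psub}, with $m'=n$ and
$m=\lfloor n\gamma_1/\gamma_2\rfloor$, gives \eqref{att}.
\end{proof}

\end{document}
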